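\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,geometry,booktabs,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\tW}{\widetilde W}
\newcommand{\ve}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\nat}{\mathrm{nat}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Optimal clone-censor-weight and the choice of the grace period}
\author{Claude}
\date{Autonomous unpublished manuscript}

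\begin{document}
\maketitle

\begin{abstract}
Clone-censor-weight (CCW) emulates a target trial whose protocol admits many treatment trajectories. Each way of weighting these trajectories defines a different estimand. It has been unclear which weights to use, how long a grace period should be, and whether another method could get closer to the effect of interest. We answer these questions for arbitrary protocols, covariate processes and lengths of follow-up. Given bounds on the effect of each permitted deviation, we determine the finite-sample minimax error for the target survival probability up to universal constants, with no positivity assumption. It is attained by a CCW estimator whose intervention solves a convex problem. We deduce a rule that selects the grace period almost optimally without knowing its bias. When all admissible trajectories are equivalent, we obtain the efficient weights explicitly, and the usual weights can need exponentially more patients. Over long follow-up, we identify the exact limiting error as a distortion-rate function evaluated at $\log n$.
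\end{abstract}

\section{Introduction}

Target trial emulation analyses an observational cohort as a stand-in for a randomized trial with an explicit protocol (Hern\'an and Robins, 2016). Few patients follow a treatment strategy to the letter, so protocols tolerate some deviations, such as a late start or a short interruption. The clone-censor-weight (CCW) method handles such protocols by copying each patient into every arm, censoring a copy at its first forbidden deviation, and reweighting the others (Cain et al., 2010).\medskip

A tolerant protocol does not define a single estimand (Wanis et al., 2024). Meah et al.\ (2026) describe it by a set $\Omega$ of admissible trajectories, with which a whole family $\cQ(\Omega)$ of stochastic interventions is compatible. They prove that CCW can estimate survival under any of these interventions, and that the usual weights correspond to one of them, the \emph{natural} intervention. They leave open how the estimates obtained from different admissible sets should be compared with a scientifically meaningful target, such as survival under strict adherence.\medskip

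This question has three parts. The analyst must choose the admissible set. Within that set, the analyst must choose the intervention. Finally, it is not clear that reweighting towards an intervention is the best use of the data at all.\medskip

This work treats the three parts together. Suppose that each permitted deviation changes the survival probability by at most a stated tolerance, and let $d$ be the total tolerance accumulated along a trajectory. Let $W^q$ be the final weight of an intervention $q$. With unrestricted hazards, our main result says that the smallest worst-case root mean squared error achievable from $n$ patients, by any method, lies between $\rho_n/11$ and $\sqrt2\,\rho_n$, where
\[
\rho_n=\min_{q\in\cQ(\Omega)}\E_0^q\Big[d+\frac{W^q}{W^q+n\rho_n}\Big]
\]
and $\E_0^q$ averages over event-free trajectories under $q$. The upper bound is attained by CCW with the minimizing intervention and shrunken weights. The constants do not depend on the protocol, the number of visits, the covariate process or the treatment probabilities.\medskip

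We then extend the upper bound to estimated weights and give a data-driven choice of the grace period, with a matching lower bound. We also solve two regimes with exact constants. In the first, all admissible trajectories are equivalent. In a refill protocol that $57\%$ of patients follow completely, the natural weights then have more than $1{,}400$ times the efficient asymptotic variance. In the second, follow-up is so long that strict adherence is essentially never observed.\medskip

Choosing an estimand for its precision is well established for a single treatment decision (Crump et al., 2009; Li et al., 2018). For longitudinal data, several families of interventions have been designed to ease positivity: stochastic grace periods (Cain et al., 2010; Wanis et al., 2024), incremental interventions (Kennedy, 2019; Kim et al., 2021), flip interventions (McClean et al., 2025) and smoothed initiation times (Martinussen et al., 2026). These works study estimation for a given family. We compare all compatible interventions with all estimators.\medskip

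Our proof follows the duality between linear estimators and two-point lower bounds developed by Donoho and Liu (1991), Donoho (1994) and Juditsky and Nemirovski (2009). For a single decision, finite-sample optimality without overlap was obtained by Armstrong and Koles\'ar (2021), Ma et al.\ (2022) and Mou et al.\ (2023). The new step is Lemma~\ref{lem:budget}. It turns the optimality condition for the best intervention into two hazard models that are hard to distinguish and that respect the tolerance after every history.\medskip

Section~\ref{sec:setting} sets out the framework and Section~\ref{sec:opt} states the minimax theorem. Section~\ref{sec:inference} deals with estimated weights and the grace period. Section~\ref{sec:explicit} solves the two explicit regimes, and Section~\ref{sec:num} illustrates the gain. All proofs are in the appendix.

\section{Setting}\label{sec:setting}

\subsection{General notations}

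We observe $n$ independent patients. Decisions are made at times $t=0,\dots,\tau-1$, and sums over $t$ run over this range. The history before decision $t$ is $H_t=(X_0,A_0,\dots,A_{t-1},X_t)$. Covariates take values in standard Borel spaces and actions in finite sets. Loss to follow-up during $(t,t+1]$ is coded as a value of $A_t$. We write $E_t=1$ if the event is observed in $(t,t+1]$. A record ends at the event, at loss to follow-up, or at $\tau$. Table~\ref{tab:not} lists the ingredients of its law $P$.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Quantity & Interpretation\\
\midrule
$k_0$ & law of the baseline covariates $X_0$\\
$\pi_t(a\mid h)$ & probability of action $a$ for a patient at risk with history $h$\\
$\lambda_t(h,a)$ & probability that this patient then has the event in $(t,t+1]$\\
$k_{t+1}(\cdot\mid h,a)$ & law of $X_{t+1}$ if the patient does not have the event\\
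\bottomrule
\end{tabular}
\caption{Ingredients of the law of a record.}\label{tab:not}
\end{table}

We call $(k,\pi)$ the \emph{design}. For a function $f$ of $H_{t+1}$, we put $kf(h,a)=\int f(h,a,x)\,k_{t+1}(dx\mid h,a)$. Expectation under $P$ is $\E$, and $\Pn$ is the sample mean. All sets and functions are measurable.

\subsection{Admissible trajectories and stochastic interventions}

A stochastic intervention $q$ is a sequence of kernels $q_t(a\mid h)$. Along a trajectory we write $q_{0:t}=\prod_{s\le t}q_s(A_s\mid H_s)$, and likewise $\pi_{0:t}$.

\begin{dfn}[Admissible trajectories and compatible interventions]
A sequence $\Omega=(\Omega_t)$ of sets of pairs $(h_t,a_t)$ is \emph{admissible} if the restriction of any element of $\Omega_t$ to time $s\le t$ lies in $\Omega_s$. A history $h_t$ is admissible if $t=0$ or $(h_{t-1},a_{t-1})\in\Omega_{t-1}$. An intervention is \emph{compatible} with $\Omega$, written $q\in\cQ(\Omega)$, if $q_{0:t}=0$ outside $\Omega_t$ for every $t$.
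\end{dfn}

This follows Meah et al.\ (2026), except that a compatible intervention need not use every admissible action. We assume that each admissible history has at least one admissible action, and that loss to follow-up is never admissible. The natural intervention $q^{\nat}$ draws the treatment from its observed conditional law restricted to the admissible treatments.

The weight of $q$ is $W_t^q=q_{0:t}/\pi_{0:t}\in[0,\infty]$. It is set to $0$ when $q_{0:t}=0$, which performs the artificial censoring. After the end of a record, the weight keeps its last value.

\subsection{Causal inference framework}

\paragraph{Counterfactual survival.} Let $\E_0^q$ be the expectation for the \emph{event-free} process, in which covariates are drawn from $k$, actions are drawn from $q$, and no event occurs. It does not depend on $\lambda$. Under consistency, sequential ignorability and conditionally independent censoring, survival at $\tau$ under $q$ is given by the g-formula (Robins, 1986),
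\[
S^q=\E_0^q\prod_t\{1-\lambda_t(H_t,A_t)\}.
\]
We take this formula as our starting point. Positivity is not assumed. At histories that the data never reach, $k$ and $\lambda$ stand for the counterfactual transitions.

\paragraph{Causal target.} The target is $\theta=S^{q^\circ}$, where $q^\circ$ prescribes admissible actions after every admissible history. Typically $q^\circ$ is strict adherence, resumed at once after any deviation. Let $V_t(h)$ be the probability of surviving to $\tau$ for a patient at risk with history $h$ who follows $q^\circ$ from time $t$, with $V_\tau=1$. The effect of taking action $a$ once before returning to $q^\circ$ is the blip function of Robins (2004),
\[
\gamma_t(h,a)=\{1-\lambda_t(h,a)\}\,kV_{t+1}(h,a)-V_t(h).
\]

\paragraph{Model assumptions.} Fix numbers $\lambda_t^{\max}\in[0,1]$ with $\lambda^{\max}_{\tau-1}>0$. Fix bounded \emph{tolerances} $\ell_t:\Omega_t\to[0,\infty)$ that vanish on the actions used by $q^\circ$. We set $\ell_t=0$ outside $\Omega_t$ and after the end of a record.

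\begin{ass}[Bounded hazards]\label{ass:haz}
$\lambda_t\le\lambda_t^{\max}$ for every $t$.
\end{ass}

\begin{ass}[Bounded deviation effects]\label{ass:blip}
$|\gamma_t|\le\ell_t$ on $\Omega_t$ for every $t$.
\end{ass}

Assumption~\ref{ass:haz} is void when all $\lambda_t^{\max}$ equal $1$. Smaller values describe rare events or a fine time grid.

\begin{ex}[Equivalent trajectories]\label{ex:equiv}
If $\ell=0$, all compatible interventions have the same survival. This is a version in mean of the admissible consistency assumption of Voinot et al.\ (2026).
\end{ex}

\begin{ex}[Delayed surgery]
The target is immediate surgery and $\Omega$ requires surgery within six months. The tolerance is a constant for each month of postponement.
\end{ex}

\begin{ex}[Sustained treatment]\label{ex:sust}
The target is treatment at every visit and every treatment sequence is admissible. Each missed dose has tolerance $c/\tau$.
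\end{ex}

For a given design, the minimax error is
\[
\cR_n=\inf_{\hat\theta}\ \sup_{\lambda}\ \{\E(\hat\theta-\theta)^2\}^{1/2},
\]
where the supremum is over all hazards satisfying Assumptions~\ref{ass:haz} and~\ref{ass:blip}. The estimator may use the design, so a lower bound on $\cR_n$ also applies when the design is unknown.

\section{Optimality of the clone-censor-weight method}\label{sec:opt}

\subsection{Definition of the estimators}

For $q\in\cQ(\Omega)$ and $M>0$, define
\begin{equation}\label{eq:est}
\tW_t=\frac{MW_t^q}{M+W_t^q}\in[0,M],\qquad \hat S_{q,M}=1-\Pn\sum_t\tW_tE_t .
\end{equation}
This CCW estimator is a weighted count of events, in place of the usual product-limit form. The shrinkage is a smooth version of truncation at $M$, similar to that of Metelli et al.\ (2021).

Let $K_t=\min(1,\sum_{s\ge t}\lambda_s^{\max})$ and $\kappa_t=K_t-K_{t+1}$, so that $0\le\kappa_t\le\lambda_t^{\max}$ and $\sum_t\kappa_t\le1$. With unrestricted hazards, $\kappa=(0,\dots,0,1)$. If the hazard bounds sum to at most one, $\kappa_t=\lambda_t^{\max}$. The cost of an intervention is
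\begin{equation}\label{eq:cost}
L_M(q)=\E_0^q\sum_t\Big\{\ell_t(H_t,A_t)+\kappa_t\frac{W_t^q}{W_t^q+M}\Big\},
\end{equation}
where the ratio is $1$ if $W_t^q=\infty$. The first term charges for departures from the target. The second charges for trajectories that are much more likely under $q$ than in the cohort.

\begin{dfn}[Optimal pair]\label{def:rho}
For real $n>0$, let $\rho_n$ be the unique positive solution of
\[
\rho_n=\min_{q\in\cQ(\Omega)}L_{n\rho_n}(q).
\]
An \emph{optimal pair} for sample size $n$ consists of $M^*=n\rho_n$ and a minimizer $q^*$.
\end{dfn}

Appendix~\ref{app:budget} shows that these objects exist, that the minimization is convex in the products $q_{0:t}$, and that $\rho_{n/c}\le\sqrt c\,\rho_n$ for $c\ge1$. They do not depend on the true hazards.

\subsection{Optimality results}

\begin{thm}\label{thm:main}
For every design, admissible sequence, target, tolerances, hazard bounds and $n\ge1$,
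\[
\frac{\rho_n}{11}\le\cR_n\le\sqrt2\,\rho_n .
\]
The upper bound is attained by $\hat S_{q^*,M^*}$.
\end{thm}

The proof is in Appendix~\ref{app:opt}. Under Assumptions~\ref{ass:haz} and~\ref{ass:blip}, outcome regression, extrapolation or negative weights can thus improve the worst-case error of the best CCW estimator by at most a universal factor. The theorem also has content for an analyst who makes no assumption on deviation effects, and it extends to contrasts.

\begin{cor}\label{cor:free}
\leavevmode
\begin{enumerate}
\item Compute $\rho_n$ and $(q^*,M^*)$ with $\ell=0$, and impose Assumption~\ref{ass:haz} only. Then $\hat S_{q^*,M^*}$ estimates $S^{q^*}$ with root mean squared error at most $\sqrt2\rho_n$. For any rule $\lambda\mapsto q(\lambda)\in\cQ(\Omega)$, every estimator of $S^{q(\lambda)}$ has worst-case error at least $\rho_n/11$.
\item Let $\lambda^{\max}_{\tau-1}=1$, and consider two arms, each with its own target and tolerances, whose sets $\Omega_{\tau-1}$ are disjoint. Let $\rho_n$ and $\rho_n'$ be their values in Definition~\ref{def:rho}. The minimax error for the difference of the two targets lies between $(\rho_n+\rho'_n)/22$ and $\sqrt2(\rho_n+\rho_n')$.
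\end{enumerate}
\end{cor}

By the first point, $\rho_n$ computed with $\ell=0$ is the best precision available for \emph{any} estimand compatible with the protocol. The next result describes which trajectories the optimal intervention retains.

\begin{prp}\label{prp:budget}
Suppose that $\pi_t>0$ on $\Omega_t$, and let $f(w)=1-\{M^*/(M^*+w)\}^2$. There are functions $b_t(H_t)\ge0$, with $b_\tau=0$, such that for almost every admissible event-free trajectory
\[
(b_t-\ell_t)_+=\kappa_t f(W_t^{q^*})+kb_{t+1},\qquad\text{and}\qquad W_t^{q^*}>0\iff \ell_t<b_t .
\]
\end{prp}

One may read $b_t$ as a budget. Each deviation is paid from it, as is a charge for the current weight. The remainder is then redistributed, with the same mean, according to the new covariates. A clone is censored when a deviation exhausts its budget. The optimal grace period is therefore specific to each patient and is revised during follow-up.

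\section{Inference and choice of the grace period}\label{sec:inference}

\subsection{Estimated weights}

Let $\hat\pi$ be fitted on an independent sample, on which we condition. Let $\hat P$ be the law of a record under $(k,\hat\pi,\lambda)$, and let $\mathsf H^2(P,\hat P)=\int(\sqrt{dP}-\sqrt{d\hat P})^2$. Take a library of pairs $(q_j,M_j)$, $j=1,\dots,N$, with $q_j\in\cQ(\Omega)$. It may depend on the same independent sample. Fix $\alpha\in(0,1)$ and a number
\[
\eta\ge\max\{\mathsf H^2(P,\hat P),\ n^{-1}\log(4N/\alpha)\}.
\]
For each pair, compute the weights and the estimate $\hat S_j$ from \eqref{eq:est} with $\hat\pi$ in place of $\pi$, and set
\begin{equation}\label{eq:Z}
Z=\sum_t\{\ell_t\tW_t+\kappa_t(1-\tW_t)\},\qquad U_j=3\,\Pn Z+36M_j\eta .
\end{equation}

\begin{thm}\label{thm:ci}
Suppose that Assumptions~\ref{ass:haz} and~\ref{ass:blip} hold and that $\sum_t\ell_t\le1$ on every trajectory. With probability at least $1-\alpha$, the following hold.
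\begin{enumerate}
\item For every $j$,
\[
|\hat S_j-\theta|\le U_j\le 9L_{M_j}(q_j)+72M_j\eta .
\]
In particular, $\min_jU_j\le81\rho_{1/\eta}\le81\sqrt{n\eta}\,\rho_n$ if the library contains an optimal pair for sample size $1/\eta$.
\item Let $\hat k$ also be fitted on the independent sample. Suppose that the event-free laws of $(k,\pi)$, $(k,\hat\pi)$ and $(\hat k,\hat\pi)$ are pairwise within squared Hellinger distance $\eta$. If the library contains a pair that minimizes, within a factor $2$, the mean of $Z+M\eta$ under the last of these laws, then $\min_jU_j\le C\rho_{1/\eta}$ for a universal $C$.
\end{enumerate}
If $\ell=0$, Assumption~\ref{ass:blip} can be dropped provided $\theta$ is replaced by $S^{q_j}$.
\end{thm}

The analyst may thus report the shortest of the intervals $\hat S_j\pm U_j$. A wrong covariate model can lengthen this interval but does not affect its coverage.

\begin{rem}
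For correctly specified regular parametric models, such as pooled logistic regression, squared Hellinger errors are of order $1/n$, and the half-length has the order of $\rho_n$. The length of follow-up need not enter. If $\hat\pi$ maximizes the likelihood of $n$ records over a finite class $\Pi\ni\pi$, a candidate at squared distance $x$ beats $\pi$ with probability at most $(1-x/2)^n$. Hence $\mathsf H^2(P,\hat P)\le2\log(|\Pi|/\alpha)/n$ with probability $1-\alpha$, for all $\tau$ and $k$; see Foster et al.\ (2024).
\end{rem}

\subsection{Selection of the grace period}

Consider nested admissible sequences $\Omega^0\subset\dots\subset\Omega^G$, with $q^\circ\in\cQ(\Omega^0)$. For instance, $\Omega^g$ may allow a grace period of length $g$. We no longer assume that tolerances are known. Let $\rho_{n,g}$ be the value of $\rho_n$ for $\Omega^g$ with $\ell=0$, and let
\[
\beta_g=\sup_{q\in\cQ(\Omega^g)}|S^q-\theta|
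\]
be the unknown largest bias that $\Omega^g$ permits.

For each $g$, take a library in $\cQ(\Omega^g)$, with $N$ pairs in total. Compute \eqref{eq:Z} with $\ell=0$, and let $(\hat S_g,U_g)$ be the estimate and half-length with the smallest $U$ in that library. Let $\hat g$ be the largest $g$ for which the intervals $[\hat S_j-2U_j,\hat S_j+2U_j]$, $j\le g$, have a common point, and let $\check S$ be such a point. This is the method of Lepski (1990), in the form given by Goldenshluger and Nemirovski (1997); Su et al.\ (2020) use it for policy evaluation.

\begin{thm}\label{thm:grace}
Impose Assumption~\ref{ass:haz} only.
\begin{enumerate}
\item With probability at least $1-\alpha$, $|\check S-\theta|\le\min_g(7\beta_g+3U_g)$. If each library satisfies the condition of either point of Theorem~\ref{thm:ci}, then on the same event, for a universal $C$,
\[
|\check S-\theta|\le C\min_g\big(\beta_g+\sqrt{n\eta}\,\rho_{n,g}\big).
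\]
\item Let $0=\bar\beta_0\le\dots\le\bar\beta_G$. For every estimator $\hat\theta$ there are hazards with $\beta_g\le\bar\beta_g$ for all $g$ under which, with probability at least $1/30$,
\[
|\hat\theta-\theta|\ge\tfrac1{16}\min_g\big(\bar\beta_g+\rho_{n,g}\big).
\]
\end{enumerate}
\end{thm}

This answers the question raised by Meah et al.\ (2026). Admissible sets should be compared through $\beta_g+\rho_{n,g}$, and the data can make the comparison. With a known design, one can take $n\eta=\log\{4(G+1)/\alpha\}$. Up to a constant times the square root of this factor, no estimator has a better guarantee, even one that is told the bounds $\bar\beta_g$.

\section{Explicit solutions}\label{sec:explicit}

\subsection{Equivalent trajectories}

Consider Example~\ref{ex:equiv} with $\tau$ fixed. The model now consists of all $(k,\pi,\lambda)$ with $\gamma_t=0$ on $\Omega_t$, and the design is unknown. We regard $V_t=V_t(H_t)$ as a process that equals $0$ after the event. Put $\sigma_t^2(h,a)=\Var(V_{t+1}\mid h,a)$ for patients at risk. Let $r_t=0$ after the event and at $t=\tau$, and define backwards in time
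\begin{equation}\label{eq:rec}
s_t(h,a)=\sigma_t^2(h,a)+\E[r_{t+1}\mid h,a],\qquad
\frac1{r_t(h)}=\sum_{a:(h,a)\in\Omega_t}\frac{\pi_t(a\mid h)}{s_t(h,a)}.
\end{equation}
The \emph{efficient intervention} is $q_t^{\eff}=\pi_tr_t/s_t$ on $\Omega_t$. Finally, let
\[
\Sigma=\Var(V_0)+\E r_0,\qquad \phi^q=V_0-\theta+\sum_tW_t^q(V_{t+1}-V_t).
\]

\begin{thm}\label{thm:eff}
Suppose that, on $\Omega_t$, we have $\gamma_t=0$ and that $\pi_t$, $s_t$ and the nonzero values of $\sigma^2_t$ are bounded away from zero.
\begin{enumerate}
\item For every $q\in\cQ(\Omega)$, $\E(\phi^q)^2=\Sigma+\E(\phi^q-\phi^{\eff})^2$.
\item The model contains a family $(P_\zeta)$ with $P_0=P$ and the same $\pi$ such that every sequence of estimators satisfies
\[
\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{|\zeta|\le c/\sqrt n}n\,\E_\zeta(\hat\theta-\theta_\zeta)^2\ge\Sigma .
\]
\item On one half of the sample, fit $\hat q\in\cQ(\Omega)$, $\hat V_t\in[0,1]$ for $t<\tau$, and $\hat\pi$ uniformly bounded away from zero on $\Omega$. Put $\hat V_\tau=V_\tau$, $\hat V_t=0$ after the event, and $\hat W_t=\hat q_{0:t}/\hat\pi_{0:t}$. Average $\hat V_0+\sum_t\hat W_t(\hat V_{t+1}-\hat V_t)$ over the other half, exchange the halves, and let $\hat\theta$ be the mean of the two results. Suppose that $(\hat q,\hat V,\hat\pi)\to(q^{\eff},V,\pi)$ in probability, in $L^2(P)$ on admissible trajectories, and that $\|\hat\pi_t-\pi_t\|\,\|\hat V_t-V_t\|=o_P(n^{-1/2})$. Then $\sqrt n(\hat\theta-\theta)$ converges in law to $\mathcal N(0,\Sigma)$.
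\end{enumerate}
\end{thm}

No rate is required of $\hat q$. At such a law, $\phi^q$ is the efficient influence function of $S^q$ when $k$ and $\lambda$ are unrestricted (Kallus and Uehara, 2020). The asymptotic variance of the natural CCW estimator, augmented or not, is therefore at least $\E(\phi^{\nat})^2$. The natural intervention only checks that an action is admissible now. The efficient one also favours actions after which adherence will be easy to observe.

\begin{rem}
The condition $\gamma=0$ is a structural nested mean restriction (Robins, 1994). Liu et al.\ (2021) gain efficiency from a related restriction on monitoring. With a single initiation window, baseline covariates only and a homoscedastic outcome observed at $\tau$, $q^{\eff}$ conditions the initiation time on falling in the window, as in Martinussen et al.\ (2026). With time-varying covariates, \eqref{eq:rec} is in general different from conditioning on adherence.
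\end{rem}

\subsection{Long follow-up}

Suppose now that hazards are unrestricted, that there is no loss to follow-up, and that every action is admissible. Let $d=\sum_t\ell_t$, and let $I^q=\sum_t\KL\{q_t(\cdot\mid H_t)\,\|\,\pi_t(\cdot\mid H_t)\}$ be the Kullback--Leibler divergence spent along a trajectory. Define the distortion-rate function
\[
\cD(r)=\inf\{\E_0^q\,d:\ I^q\le r\text{ almost surely under }q\}.
\]

\begin{thm}\label{thm:long}
Suppose that $\pi_t\ge\ve>0$ and $d\le1/2$. Let $n\ge3$ and $a_n=(\log n)^{2/3}$. There is a constant $C$ depending only on $\ve$ such that
\[
\cD(\log n+3a_n)-\frac{C}{(\log n)^{1/3}}\le\cR_n\le\cD\big((\log n-3a_n)_+\big)+\frac{C}{(\log n)^{1/3}} .
\]
\end{thm}

A cohort of size $n$ allows a divergence of about $\log n$ from observed practice. Chatterjee and Diaconis (2018) found this threshold for importance sampling. Here it determines the error of the best estimator of any kind, with leading constant one.

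\begin{cor}\label{cor:incr}
In Example~\ref{ex:sust}, let $0<c\le1/2$. Let $(X_t)$ be stationary, ergodic and unaffected by treatment, and let $\pi_t(1\mid H_t)=p(X_t)\in[\ve,1-\ve]$. Suppose that $\tau\to\infty$ and $(\log n)/\tau\to r\in(0,-\E\log p(X_0))$. Put $p_\omega=\omega p/(\omega p+1-p)$, and let $\omega>1$ solve $\E\,\KL\{p_\omega(X_0)\,\|\,p(X_0)\}=r$, where $\KL$ is taken between Bernoulli laws. Then
\[
\cR_n\longrightarrow c\,\E\{1-p_\omega(X_0)\}.
\]
The limit is approached by \eqref{eq:est} with $q_t(1\mid H_t)=p_{\omega'}(X_t)$ and $M=ne^{-a_n}$, as $\omega'\uparrow\omega$.
\end{cor}

The interventions $p_\omega$ are the incremental interventions of Kennedy (2019), which were proposed as alternative estimands. In this regime they also give minimax estimators of the always-treat survival itself.

\section{Numerical study}\label{sec:num}

We consider a protocol that requires one refill in each of $w$ consecutive windows of $g$ days. At the start of each window, a covariate $X$ is drawn independently of the past. The refill then occurs on each day with probability $p=p(X)\in[\ve,1-\ve]$, until it has taken place. The event can occur only in the last interval, and has probability $1/2$. Appendix~\ref{app:num} shows that
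\begin{equation}\label{eq:refill}
4\Sigma=\Big\{\E\frac1{1-(1-p)^g}\Big\}^w,\qquad
4\,\E(\phi^{\nat})^2=\Big\{1+\E\frac{(1-p)^g}{p}\Big\}^w .
\end{equation}
A fully adherent trial arm has variance $1/4$ per patient. These expressions therefore count the cohort patients needed to match one trial patient. Table~\ref{tab:num} evaluates them for $p=0.05$.

\begin{table}[ht]
\centering
\begin{tabular}{rrrrrrr}
\toprule
& \multicolumn{2}{c}{$g=30$} & \multicolumn{2}{c}{$g=60$} & \multicolumn{2}{c}{$g=90$}\\
$w$ & efficient & natural & efficient & natural & efficient & natural\\
\midrule
1 & 1.27 & 5.29 & 1.05 & 1.92 & 1.01 & 1.20\\
4 & 2.63 & 785 & 1.21 & 13.6 & 1.04 & 2.06\\
12 & 18.2 & $4.8\times10^8$ & 1.76 & 2532 & 1.13 & 8.72\\
\bottomrule
\end{tabular}
\caption{Cohort patients per trial patient, from the asymptotic variances \eqref{eq:refill}.}\label{tab:num}
\end{table}

The ratio of the two variances grows exponentially with $w$. For $g=60$ and $w=12$, it exceeds $1{,}400$, although $57\%$ of the cohort adheres throughout. The natural weights make patients who refill on the last day stand in for all those who miss the window, whereas the efficient weights spread this load over all adherent patients. If the time grid is refined, so that $p\to0$ with $gp$ fixed, the natural variance diverges and the efficient one stays bounded.

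\section{Discussion}

The family of interventions compatible with a protocol is rich enough to attain the minimax error, but its natural member can be far from optimal. The admissible set, the intervention and the amount of shrinkage can all be chosen by the single criterion \eqref{eq:cost}, which involves no outcome model.\medskip

The results have limits. They rely on sequential ignorability, including inside the grace period. The lower bounds concern survival at a fixed time; for the restricted mean, we only obtain upper bounds by summing over time. The constants in Theorem~\ref{thm:ci} are conservative, and its interval needs a bound on the error of $\hat\pi$. Further structure, such as Markov hazards or smoothness across trajectories, may allow smaller errors. Finally, \eqref{eq:cost} is minimized over functions of the whole history, so in practice one needs a low-dimensional working model or a restricted library.

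\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Armstrong, T. B. and Koles\'ar, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. \emph{Econometrica}, 89.
\item Cain, L. E., Robins, J. M., Lanoy, E., Logan, R., Costagliola, D. and Hern\'an, M. A. (2010). When to start treatment? A systematic approach to the comparison of dynamic regimes using observational data. \emph{Int. J. Biostat.}, 6.
\item Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. \emph{Ann. Appl. Probab.}, 28.
\item Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.}, 21.
\item Crump, R. K., Hotz, V. J., Imbens, G. W. and Mitnik, O. A. (2009). Dealing with limited overlap in estimation of average treatment effects. \emph{Biometrika}, 96.
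\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.}, 22.
\item Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II and III. \emph{Ann. Statist.}, 19.
\item Foster, D. J., Block, A. and Misra, D. (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. \emph{NeurIPS}.
\item Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. \emph{Math. Methods Statist.}, 6.
\item Hern\'an, M. A. and Robins, J. M. (2016). Using big data to emulate a target trial when a randomized trial is not available. \emph{Am. J. Epidemiol.}, 183.
\item Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. \emph{Ann. Statist.}, 37.
\item Kallus, N. and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. \emph{J. Mach. Learn. Res.}, 21.
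\item Kennedy, E. H. (2019). Nonparametric causal effects based on incremental propensity score interventions. \emph{J. Amer. Statist. Assoc.}, 114.
\item Kim, K., Kennedy, E. H. and Naimi, A. I. (2021). Incremental intervention effects in studies with dropout and many timepoints. \emph{J. Causal Inference}, 9.
\item Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35.
\item Li, F., Morgan, K. L. and Zaslavsky, A. M. (2018). Balancing covariates via propensity score weighting. \emph{J. Amer. Statist. Assoc.}, 113.
\item Liu, L., Shahn, Z., Robins, J. M. and Rotnitzky, A. (2021). Efficient estimation of optimal regimes under a no direct effect assumption. \emph{J. Amer. Statist. Assoc.}, 116.
\item Ma, C., Zhu, B., Jiao, J. and Wainwright, M. J. (2022). Minimax off-policy evaluation for multi-armed bandits. \emph{IEEE Trans. Inform. Theory}, 68.
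\item Martinussen, T., Knudsen, M. B. and Rytgaard, H. (2026). Debiased inference for stochastic treatment interventions with survival outcomes. arXiv:2605.31130.
\item McClean, A., Levis, A. W., Williams, N. and D\'iaz, I. (2025). Longitudinal weighted and trimmed treatment effects with flip interventions. arXiv:2506.09188.
\item Meah, I., Voinot, C., Michiels, S., Simon-Tillaux, N., Jouffroy-Zeller, C., Vaz-Luis, I., Berenfeld, C. and Petit, F. (2026). Formalization and consistency of clone-censor-weight. arXiv:2610.12377.
\item Metelli, A. M., Russo, A. and Restelli, M. (2021). Subgaussian and differentiable importance sampling for off-policy evaluation and learning. \emph{NeurIPS}.
\item Mou, W., Ding, P., Wainwright, M. J. and Bartlett, P. L. (2023). Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. arXiv:2301.06240.
\item Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Math. Modelling}, 7.
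\item Robins, J. M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. \emph{Comm. Statist. Theory Methods}, 23.
\item Robins, J. M. (2004). Optimal structural nested models for optimal sequential decisions. \emph{Proc. Second Seattle Symposium in Biostatistics}.
\item Su, Y., Srinath, P. and Krishnamurthy, A. (2020). Adaptive estimator selection for off-policy evaluation. \emph{ICML}.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Voinot, C. et al. (2026). Estimating treatment duration effects via clone-censor-weight: a breast cancer case study. arXiv:2605.20003.
\item von Stengel, B. (1996). Efficient computation of behavior strategies. \emph{Games Econom. Behav.}, 14.
\item Wanis, K. N. et al. (2024). Grace periods in comparative effectiveness studies of sustained treatments. \emph{J. R. Stat. Soc. A}, 187.
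\end{list}}

\appendix

\section{Appendix to Section~\ref{sec:opt}}\label{app:opt}

\subsection{Bias and variance}

Fix $q\in\cQ(\Omega)$ and $M>0$. Let $Z$ be as in \eqref{eq:Z}, computed with the true $\pi$, and put
\[
u_t=\frac{W_t^q}{W_t^q+M},\qquad D=\sum_t\tW_tE_t,\qquad B=\sum_t\kappa_t(1-\E\tW_t),\qquad\Lambda=\E Z\ge B .
\]

\begin{lem}\label{lem:bias}
Under Assumption~\ref{ass:haz}:
\begin{enumerate}
\item[(i)] $|1-\E D-S^q|\le B$ and $\E D^2\le\sum_t\kappa_t\E\tW_t^2\le MB$;
\item[(ii)] $\Lambda\le\E_0^\pi Z$ and $\Lambda\le\E_0^q\sum_t\ell_t+B\le L_M(q)$;
\item[(iii)] if Assumption~\ref{ass:blip} also holds, $|1-\E D-\theta|\le\Lambda$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\cF_t$ be the information available just before decision $t$. The process $W^q$ is a supermartingale started at $1$. The map $x\mapsto Mx/(M+x)$ is concave, increasing and at most $x$. Hence, with $\tW_{-1}=1$,
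\begin{equation}\label{eq:super}
\E[\tW_t\mid\cF_t]\le\tW_{t-1}.
\end{equation}
Let $\E^q$ be the expectation for records generated by $(k,q,\lambda)$. Since $\tW_t\pi_{0:t}=(1-u_t)q_{0:t}$, every bounded function $\varphi$ of the record up to $E_t$ satisfies
\begin{equation}\label{eq:change}
\E[\tW_t\varphi]=\E^q[(1-u_t)\varphi].
\end{equation}

(i) Let $\xi_t\ge0$ be a function of $(\cF_t,A_t)$ that keeps its value after the event. We claim that, under $\E$ and under $\E^q$,
\begin{equation}\label{eq:frozen}
\E\sum_t\xi_tE_t\le\sum_t\kappa_t\E\xi_t .
\end{equation}
Let $t_0$ be the last index with $K_{t_0}=1$, or $-1$ if there is none. Let $\mathcal E$ be the set where $E_t=1$ for some $t\le t_0$. On $\mathcal E$, we have $\sum_t\xi_tE_t=\xi_{t_0}=\sum_{t\ge t_0}\kappa_t\xi_t$. For $t>t_0$, we have $\kappa_t=\lambda_t^{\max}$, so $\E[\xi_tE_t]\le\kappa_t\E[\xi_t;\mathcal E^c]$. Adding these gives \eqref{eq:frozen}.

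By \eqref{eq:change} and \eqref{eq:frozen}, $1-S^q-\E D=\E^q\sum_tu_tE_t$ lies between $0$ and $\sum_t\kappa_t\E^qu_t=B$. A record has at most one event, so $D^2=\sum_t\tW_t^2E_t$. The second claim follows from \eqref{eq:frozen}, from $\tW_t^2\le M(W_t^q-\tW_t)$ and from $\E W_t^q\le1$.

(ii) The record can be obtained by stopping the event-free process under $\pi$ at an event time generated from independent uniform variables. Optional stopping and \eqref{eq:super} give $\E\tW_t\ge\E_0^\pi\tW_t=1-\E_0^qu_t$. Also $\E[\ell_t\tW_t]\le\E_0^\pi[\ell_t\tW_t]\le\E_0^q\ell_t$. The claims follow by summation.

(iii) Let $F_t=1-V_t(H_t)$ for a patient at risk with an admissible history, and $F_t=0$ otherwise. Then $0\le F_t\le K_t$, $F_\tau=0$ and $\E F_0=1-\theta$. Put $\gamma_t=0$ after the event. Where $\tW_t>0$, we have $\E[E_t+F_{t+1}\mid\cF_t,A_t]=F_t-\gamma_t$. Summation by parts gives
\[
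\E D=1-\theta-\sum_t\E[\tW_t\gamma_t]-\sum_t\E[(\tW_{t-1}-\tW_t)F_t].
\]
The first sum is at most $\sum_t\E[\tW_t\ell_t]=\Lambda-B$ in absolute value. By \eqref{eq:super}, the second lies between $0$ and $\sum_tK_t\E[\tW_{t-1}-\tW_t]=B$.
\end{proof}

\subsection{The optimal intervention and its budget}\label{app:budget}

Let $\nu_t$ be the finite measure on $\Omega_t$ built from the kernels $k$ for covariates and counting measure for actions.

\begin{lem}\label{lem:budget}
Fix $M>0$. The minimum $L(M)$ of $L_M$ over $\cQ(\Omega)$ is attained. There exist a number $z\ge0$ with $Mz\le\min\{L(M),1/4\}$, functions $\psi_t:\Omega_t\to[0,1]$, and bounded functions $b_t\ge0$ on admissible histories with $b_\tau=0$, such that
\begin{gather}
(b_t-\ell_t)_+=\kappa_t\psi_t+kb_{t+1}\quad\text{everywhere on }\Omega_t,\label{eq:budget}\\
\delta:=\int b_0\,dk_0=L(M)+Mz,\qquad \sum_t\kappa_t\int\psi_t^2\,\pi_{0:t}\,d\nu_t\le4z .\label{eq:size}
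\end{gather}
\end{lem}

\begin{proof}
\emph{Existence.} We parametrize interventions by $x_t=q_{0:t}$, as in the sequence form of von Stengel (1996). These functions are characterized by $x_t\ge0$ and $\sum_ax_t(h_t,a)=x_{t-1}(h_{t-1},a_{t-1})$, where the sum is over admissible actions and $x_{-1}=1$. Indeed, one recovers $q_t=x_t/x_{t-1}$, choosing any admissible action where this does not define a probability. They form a bounded, closed and convex subset of $\prod_tL^2(\nu_t)$, and
\[
L_M(q)=\sum_t\int\Big\{\ell_tx_t+\kappa_t\frac{x_t^2}{x_t+M\pi_{0:t}}\Big\}d\nu_t ,
\]
with $0/0=0$. For $p\ge0$, the map $x\mapsto x^2/(x+Mp)$ is convex on $[0,\infty)$. Its derivative is $2u-u^2\in[0,1]$, where $u=x/(x+Mp)$ if $p>0$ and $u=1$ if $p=0$. Thus $L_M$ is convex and continuous, and it has a minimizer $x^*=(q^*_{0:t})$ by weak compactness.

\emph{First-order condition.} Let $u_t$ and $f_t=2u_t-u_t^2$ be evaluated at $x^*$, and regard them as fixed functions on $\Omega_t$. Differentiating along segments issued from $x^*$ shows that $q^*$ also minimizes the linear criterion $\E_0^q\sum_t(\ell_t+\kappa_tf_t)$. Put $z=\sum_t\kappa_t\int u_t^2\pi_{0:t}\,d\nu_t$. We have $x_t^*u_t(1-u_t)=M\pi_{0:t}u_t^2$, and therefore
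\[
Mz=\E_0^{q^*}\sum_t\kappa_tu_t(1-u_t)\le\min\{L(M),1/4\}.
\]
As $f_t=u_t+u_t(1-u_t)$, the minimum of the linear criterion is $L(M)+Mz$.

\emph{Budget.} Set $J_\tau=0$, $C_t=\kappa_tf_t+kJ_{t+1}$ and $J_t(h)=\min_a(\ell_t+C_t)(h,a)$, the minimum being over admissible actions. By dynamic programming, $\int J_0\,dk_0=L(M)+Mz$. Now put $b_0=J_0$ and, forwards in time,
\[
\alpha_t=\frac{(b_t-\ell_t)_+}{C_t},\qquad\psi_t=\alpha_tf_t,\qquad b_{t+1}=\alpha_tJ_{t+1},
\]
with $0/0=0$. If $b_t\le J_t$, then $(b_t-\ell_t)_+\le C_t$ for every admissible action. Hence $\alpha_t\in[0,1]$ and $b_{t+1}\le J_{t+1}$, so the construction continues by induction. Equation~\eqref{eq:budget} holds by definition, and $\psi_t\le f_t\le2u_t$ gives the inequality in \eqref{eq:size}.
\end{proof}

By \eqref{eq:cost}, $L(M)$ is nonincreasing and $ML(M)$ is nondecreasing, so $L$ is continuous. Since $\E_0^q[1/W_t^q]\le1$, Jensen's inequality gives $L(M)\ge K_0/(1+M)$, with $K_0>0$. Hence $\rho_n$ exists and is unique. For $c\ge1$, we have $L\{(n/c)\sqrt c\rho_n\}\le\sqrt c\,L(n\rho_n)=\sqrt c\rho_n$, which implies $\rho_{n/c}\le\sqrt c\rho_n$.

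\subsection{Proofs of the optimality results}

We use the following two-point bound. If two laws of the sample have densities $p_0,p_1$ and parameters $\theta_0,\theta_1$, every estimator satisfies
\begin{equation}\label{eq:lecam}
\max_{i}\{\E_i(\hat\theta-\theta_i)^2\}^{1/2}\ge\tfrac12|\theta_1-\theta_0|\int\sqrt{p_0p_1}\ge\tfrac12|\theta_1-\theta_0|\,e^{-\KL(p_1\|p_0)/2}.
\end{equation}
Indeed, the mean of the two risks is at least $\frac12(\theta_1-\theta_0)^2\int p_0p_1/(p_0+p_1)$, and one concludes by the Cauchy--Schwarz and Jensen inequalities.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M=n\rho_n$. By Lemma~\ref{lem:bias}, the mean squared error of $\hat S_{q^*,M}$ is at most $\Lambda^2+MB/n\le2\rho_n^2$.

For the lower bound, take $b,\psi,z$ from Lemma~\ref{lem:budget} and put $y=nz$. Then $y\le1$ and $\delta=(1+y)\rho_n$. Let $v_t=\prod_{s\ge t}(1-\kappa_s/2)\in[1/2,1]$. For $\zeta\in[0,1/2]$, define
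\begin{equation}\label{eq:alt}
\lambda_t^\zeta=\frac{\kappa_t}2-\Big(1-\frac{\kappa_t}2\Big)\frac{\zeta\kappa_t\psi_t}{1+\zeta\,kb_{t+1}}\quad\text{on }\Omega_t,\qquad\lambda_t^\zeta=\frac{\kappa_t}2\quad\text{elsewhere}.
\end{equation}
These hazards lie in $[0,\kappa_t/2]$, so Assumption~\ref{ass:haz} holds. By \eqref{eq:budget}, on $\Omega_t$,
\begin{equation}\label{eq:value}
(1-\lambda_t^\zeta)\,v_{t+1}(1+\zeta\,kb_{t+1})=v_t\{1+\zeta(b_t-\ell_t)_+\}.
\end{equation}
Since $\ell_t$ vanishes on the actions of $q^\circ$, backward induction gives $V_t=v_t(1+\zeta b_t)$. Hence $\gamma_t=-\zeta v_t\min(b_t,\ell_t)$, and Assumption~\ref{ass:blip} holds. The target equals $v_0(1+\zeta\delta)$.

The laws $P^\zeta$ and $P^0$ of a record differ only in their hazards on $\Omega$. Under $P^\zeta$, the density of being at risk at $(h,a)\in\Omega_t$ is at most $\pi_{0:t}$ with respect to $\nu_t$. We apply the chain rule and bound each Bernoulli divergence by its chi-square divergence:
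\[
\KL(P^\zeta\|P^0)\le\sum_{t:\kappa_t>0}\int\frac{(\lambda_t^\zeta-\kappa_t/2)^2}{(\kappa_t/2)(1-\kappa_t/2)}\,\pi_{0:t}\,d\nu_t\le2\zeta^2\sum_t\kappa_t\int\psi_t^2\pi_{0:t}\,d\nu_t\le2z .
\]
The divergence between the two samples is thus at most $2y$. With $\zeta=1/2$, \eqref{eq:lecam} gives
\[
\cR_n\ge\frac{v_0}4(1+y)e^{-y}\rho_n\ge\frac{\rho_n}{4e}\ge\frac{\rho_n}{11}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
In point 1, the upper bound follows from Lemma~\ref{lem:bias}(i)--(ii). When $\ell=0$, \eqref{eq:value} shows that $S^q=v_0(1+\zeta\delta)$ for every $q\in\cQ(\Omega)$. The same two-point argument therefore applies to any rule $q(\lambda)$.

In point 2, the upper bound is the triangle inequality. Here $\kappa=(0,\dots,0,1)$, so the perturbation \eqref{eq:alt} built for one arm leaves the hazards unchanged on the admissible set of the other. The other arm keeps its target and has zero blips. This gives the lower bound $\max(\rho_n,\rho_n')/11$.
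\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:budget}]
We use the notation of the proof of Lemma~\ref{lem:budget}, in which $f_t=f(W_t^{q^*})$. Taking expectations in \eqref{eq:budget} and summing over $t$ gives
\[
\E_0^{q^*}\sum_t\kappa_t\psi_t\ge\delta-\E_0^{q^*}\sum_t\ell_t=\E_0^{q^*}\sum_t\kappa_tf_t .
\]
As $\psi_t\le f_t$, we get $\kappa_t\psi_t=\kappa_tf_t$ almost everywhere on $\{x_t^*>0\}$. Where $x_t^*=0$, both vanish because $\pi_{0:t}>0$. This proves the identity.

The equivalence holds at $t=\tau-1$ because $\kappa_{\tau-1}>0$. Suppose that it holds at $t+1$. Some admissible action has zero tolerance, so $b_{t+1}>0$ if and only if $x_{t+1}^*>0$ for some action, that is, if and only if $x_t^*>0$. Hence $\kappa_tf_t+kb_{t+1}>0$ if and only if $x_t^*>0$, which is the equivalence at $t$.
\end{proof}

\section{Appendix to Section~\ref{sec:inference}}

\begin{proof}[Proof of Theorem~\ref{thm:ci}]
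Fix a pair $(q,M)$ in the library and put $m=M\eta$. Let $D$ and $Z$ be computed with $\hat\pi$, and let $\hat B$ and $\hat\Lambda$ be the quantities of Lemma~\ref{lem:bias} under $\hat P$. The lemma applies under $\hat P$ with the same $\theta$ and $S^q$.

Let $\xi$ be either $D$ or $Z-K_0=\sum_t(\ell_t-\kappa_t)\tW_t$. In both cases $|\xi|\le M$. We also have $(Z-K_0)^2\le M\sum_t\ell_t\tW_t+\sum_t\kappa_t\tW_t^2$, so Lemma~\ref{lem:bias}(i) gives $\|\xi\|^2_{L^2(\hat P)}\le M\hat\Lambda$ in both cases. The triangle and Cauchy--Schwarz inequalities, applied to square roots of densities, give
\begin{equation}\label{eq:hell}
\|\xi\|_{L^2(P)}\le\|\xi\|_{L^2(\hat P)}+M\sqrt\eta,\qquad
|\E\xi-\E_{\hat P}\xi|\le\sqrt\eta\,\big(\|\xi\|_{L^2(P)}+\|\xi\|_{L^2(\hat P)}\big).
\end{equation}
By Bernstein's inequality, $|\Pn\xi-\E\xi|\le\sqrt{2\eta}\,\|\xi\|_{L^2(P)}+2m/3$ except with probability $2e^{-n\eta}$. Hence, with probability at least $1-\alpha$, for all pairs and both choices of $\xi$,
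\[
|\Pn\xi-\E_{\hat P}\xi|\le(2+\sqrt2)\sqrt{m\hat\Lambda}+(\tfrac53+\sqrt2)m\le\tfrac12\hat\Lambda+9m .
\]
On this event $\hat\Lambda\le2\Pn Z+18m$ and $\Pn Z\le\frac32\hat\Lambda+9m$. By Lemma~\ref{lem:bias}(iii),
\begin{equation}\label{eq:U}
|\hat S-\theta|\le\tfrac32\hat\Lambda+9m\le U\le\tfrac92\hat\Lambda+63m .
\end{equation}
Using Lemma~\ref{lem:bias}(i) instead gives the version for $S^q$.

It remains to compare $\hat\Lambda$ with $L_M(q)$. Let $\mathsf q$ and $\mathsf p$ be the densities of the record up to $A_t$ under $q$ and $\pi$. By \eqref{eq:change}, the true weights satisfy $1-\E\tW_t=\int\mathsf q^2/(\mathsf q+M\mathsf p)$, and the same formula holds for $\hat\pi$ under $\hat P$. The map $x\mapsto\mathsf q/\sqrt{\mathsf q+Mx^2}$ is $\sqrt M$-Lipschitz. The square roots of these two integrals therefore differ by at most $\sqrt m$, so $\hat B\le2B+2m$. Lemma~\ref{lem:bias}(ii) gives
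\begin{equation}\label{eq:stab}
\hat\Lambda\le2L_M(q)+2m,
\end{equation}
and point 1 follows. An optimal pair for sample size $1/\eta$ has $L_M(q)=m=\rho_{1/\eta}$.

For point 2, take any pair. Let $\Lambda'$ and $\Lambda''$ be the means of $Z$ under the event-free laws of $(k,\hat\pi)$ and $(\hat k,\hat\pi)$. The second moment bound on $Z-K_0$ holds under both laws. As in \eqref{eq:hell}, $|\Lambda'-\Lambda''|\le\sqrt m(\sqrt{\Lambda'}+\sqrt{\Lambda''})$. Thus each of $\Lambda',\Lambda''$ is at most twice the other plus $2m$. Moreover $\hat\Lambda\le\Lambda'$ by Lemma~\ref{lem:bias}(ii), and $\Lambda'\le2L_M(q)+2m$ by \eqref{eq:stab} with $\lambda=0$. Hence $\Lambda''+m\le4L_M(q)+7m$, so the infimum of $\Lambda''+m$ is at most $11\rho_{1/\eta}$. For pairs in the library, \eqref{eq:U} gives $U\le72(\Lambda''+m)$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grace}]
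1. Apply Theorem~\ref{thm:ci} with $\Omega^G$ and $\ell=0$ to the union of the libraries. On its event, $|\hat S_g-\theta|\le\beta_g+U_g$ for all $g$. If $g\le\hat g$, then $|\check S-\theta|\le\beta_g+3U_g$. If $g>\hat g$, the interval of index $\hat g+1$ is disjoint from that of some $j\le\hat g$. Since $\beta$ is nondecreasing,
\[
2U_j+2U_{\hat g+1}<|\hat S_j-\hat S_{\hat g+1}|\le2\beta_g+U_j+U_{\hat g+1}.
\]
Thus $U_j\le2\beta_g$, and $|\check S-\theta|\le\beta_j+3U_j\le7\beta_g$. The bounds on $U$ in the preceding proof apply to each library separately and give the second claim.

2. Let $m=\min_g\max(\bar\beta_g,\rho_{n,g})>0$, and let $g$ be the largest index with $\bar\beta_g<m$. Then $\rho_{n,g}\ge m$, and $\bar\beta_j\ge m$ for $j>g$. Use the hazards \eqref{eq:alt} for $\Omega^g$ with $\ell=0$. Since $v_0\delta/2\ge m/4$, we may choose $\zeta\le1/2$ with $v_0\zeta\delta=m/4$.

By \eqref{eq:value}, every intervention in $\cQ(\Omega^g)$, including $q^\circ$, has survival $v_0+m/4$. After an action outside $\Omega_t^g$, the probability of survival is $v_t\le v_t(1+\zeta b_t)$. By backward induction, every intervention has survival in $[v_0,v_0+m/4]$. So $\beta_j=0$ for $j\le g$ and $\beta_j\le m/4\le\bar\beta_j$ for $j>g$. Under $\lambda^0$, all $\beta_j$ vanish.

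The two samples have divergence at most $2$. Any test between two laws with divergence $x$ errs with probability at least $e^{-x}/4$ under one of them (Tsybakov, 2009, Theorem~2.2). Under one of our two laws, therefore, $|\hat\theta-\theta|\ge m/8$ with probability at least $e^{-2}/4>1/30$. Finally, $m\ge\frac12\min_g(\bar\beta_g+\rho_{n,g})$.
\end{proof}

\section{Appendix to Section~\ref{sec:explicit}}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Write $W_t$ for the weights of $q^{\eff}$, with $W_{-1}=1$. The functions $r_t$, $s_t$ and all the weights are bounded. For a patient at risk and every admissible action, \eqref{eq:rec} gives
\begin{equation}\label{eq:key}
W_{t-1}r_t=W_ts_t=W_t\sigma_t^2+W_t\,\E[r_{t+1}\mid H_t,A_t].
\end{equation}

1. Since $\gamma=0$, the terms of $\phi^q$ are martingale differences. By a change of measure and \eqref{eq:key},
\[
\E[\phi^q\phi^{\eff}]=\Var(V_0)+\E^q\sum_tW_t\sigma_t^2=\Var(V_0)+\E^q\sum_t(W_{t-1}r_t-W_tr_{t+1})=\Sigma,
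\]
where $\sigma_t=0$ after the event. This holds for every $q\in\cQ(\Omega)$, including $q^{\eff}$, and the identity follows.

2. Multiply the law of $X_0$ by $1+\zeta(V_0-\theta)$. For $(h,a)\in\Omega_t$, multiply the joint law of the event indicator and the next covariates by $1+\chi_t(V_{t+1}-V_t)$, where
\[
\chi_t=\frac{\zeta W_t\sigma_t^2}{\sigma_t^2+\zeta W_t\Cov(V_{t+1},r_{t+1}\mid h,a)}
\]
if $\sigma_t>0$, and $\chi_t=0$ otherwise. For small $|\zeta|$ this defines a law $P_\zeta$. Under it, the conditional mean of $V_{t+1}+\zeta W_tr_{t+1}$ given $(h,a)$ is
\[
V_t+\zeta W_t\,\E[r_{t+1}\mid h,a]+\zeta W_t\sigma_t^2=V_t+\zeta W_{t-1}r_t ,
\]
by \eqref{eq:key}. This does not depend on $a$. By backward induction it is the new conditional survival probability, so the blips of $P_\zeta$ vanish. Its target is
\[
\theta_\zeta=\E[\{1+\zeta(V_0-\theta)\}(V_0+\zeta r_0)]=\theta+\zeta\Sigma+O(\zeta^2).
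\]
Also $dP_\zeta/dP=1+\zeta\phi^{\eff}+O(\zeta^2)$ uniformly. The family is thus differentiable in quadratic mean, with Fisher information $\Sigma>0$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem~8.11) bounds the limit in point 2 from below by the squared derivative of $\theta_\zeta$ divided by the information. This ratio is $\Sigma$.

3. We use the cross-fitting argument of Chernozhukov et al.\ (2018). Condition on the training half, and let $\hat\phi$ be the averaged function. Put $e_t=\hat V_t-V_t$, so that $e_\tau=0$. Since $\E[\hat W_t(V_{t+1}-V_t)]=0$, summation by parts with $\hat W_{-1}=1$ gives
\[
\E\hat\phi-\theta=\sum_t\E[(\hat W_{t-1}-\hat W_t)e_t]=\sum_t\E\Big[\hat W_{t-1}e_t\sum_a\hat q_t\frac{\hat\pi_t-\pi_t}{\hat\pi_t}(a\mid H_t)\Big]=o_P(n^{-1/2}).
\]
The function $\hat\phi$ is bounded and converges in $L^2(P)$ to $\theta+\phi^{\eff}$. Chebyshev's inequality on each half yields $\hat\theta-\theta=\Pn\phi^{\eff}+o_P(n^{-1/2})$, and the central limit theorem concludes.
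\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
For $x\ge0$, we have $x\log^2x\le\{2+(\log x)_+\}(x\log x-x+1)$. Indeed, the right side minus the left vanishes at $1$, with derivative $-\log^2x$ on $(0,1)$ and $\log x-1+1/x\ge0$ on $(1,\infty)$. Let $I_t$ be the partial sum of $I^q$ through time $t$. Under $\E_0^q$, the process $\Xi_t=\log W_t^q-I_t$ is a martingale. Put $c_\ve=2+\log(1/\ve)$. The inequality with $x=q_t/\pi_t$ shows that, for every stopping time $T\le\tau-1$,
\begin{equation}\label{eq:mart}
\E_0^q\,\Xi_T^2\le c_\ve\,\E_0^qI_T .
\end{equation}
Here $\kappa=(0,\dots,0,1)$, and we write $u=u_{\tau-1}$.

\emph{Upper bound.} If $r=\log n-3a_n$ is negative, then $\log n<27$ and the bound holds with $C=3$. Otherwise take any $q$ with $I^q\le r$, and let $M=ne^{-a_n}$. When $\Xi_{\tau-1}\le a_n$, we have $u\le W^q_{\tau-1}/M\le e^{-a_n}$. By Lemma~\ref{lem:bias}, \eqref{eq:mart} and Chebyshev's inequality, the error of $\hat S_{q,M}$ is at most
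\[
L_M(q)+\sqrt{M/n}\le\E_0^qd+c_\ve\frac{\log n}{a_n^2}+e^{-a_n}+e^{-a_n/2}.
\]
Taking the infimum over $q$ gives the claim.

\emph{Lower bound.} Apply Lemma~\ref{lem:budget} with $M=ne^{a_n}$ and tolerances $2\ell_t$, and let $q$ be the minimizer. Set $\lambda_t=0$ for $t<\tau-1$ and $\lambda_{\tau-1}=(1\mp\psi_{\tau-1})/2$. By \eqref{eq:budget}, $V_t=(1\pm b_t)/2$ and $|\gamma_t|=\min(b_t,2\ell_t)/2\le\ell_t$. The two targets are $(1\pm\delta)/2$. For one record, the affinity of the two laws is $\E_0^\pi(1-\psi_{\tau-1}^2)^{1/2}\ge1-4z\ge1-1/M$. By \eqref{eq:lecam},
\[
\cR_n\ge(1-n/M)\,\delta/2\ge(1-e^{-a_n})\,\E_0^q[d+u/2].
\]

Let $r=\log n+3a_n$, and let $T$ be the first $t$ with $I_t>r$, or $\infty$. The event $\{T=t\}$ depends on $H_t$ only. The intervention that follows $q$ before $T$ and $\pi$ from $T$ on spends at most $r$. Since $d\le1/2$,
\[
\cD(r)\le\E_0^q[d;T=\infty]+\tfrac12\E_0^q[1;T<\infty]\le\E_0^q[d+u/2]+\tfrac12\E_0^q[1-u;T<\infty].
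\]
We have $1-u\le M/W^q_{\tau-1}$, and $1/W^q$ is a supermartingale under $\E_0^q$. On $\{T<\infty,\ \Xi_T\ge-a_n\}$, the conditional mean of $1-u$ given $(H_T,A_T)$ is therefore at most $Me^{a_n-r}=e^{-a_n}$. Each increment of $I$ is at most $\log(1/\ve)$. By \eqref{eq:mart} at $\min(T,\tau-1)$,
\[
\E_0^q[1-u;T<\infty]\le e^{-a_n}+c_\ve\frac{r+\log(1/\ve)}{a_n^2}.
\]
The last three displays give the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:incr}]
The mean divergence increases continuously from $0$ to $-\E\log p(X_0)$ as $\omega$ goes from $1$ to $\infty$, so $\omega$ is well defined. The function $x\mapsto\KL(x\|p)+(1-x)\log\omega$ is minimized at $p_\omega$. The law of $X_t$ does not depend on $q$, so summing over $t$ gives, for every $q$,
\[
\E_0^qI^q+\frac\tau c(\log\omega)\,\E_0^qd\ge\tau r+\tau(\log\omega)\,\E\{1-p_\omega(X_0)\}.
\]
Hence $\cD(\tau r+o(\tau))\ge c\,\E\{1-p_\omega(X_0)\}-o(1)$, and Theorem~\ref{thm:long} gives the lower bound.

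For $1<\omega'<\omega$, let $q$ be the corresponding incremental intervention. By the ergodic theorem and \eqref{eq:mart}, $\tau^{-1}\log W^q_{\tau-1}$ converges in probability under $q$ to a number smaller than $r$. With $M=ne^{-a_n}$, it follows that $\E_0^qu\to0$. By Lemma~\ref{lem:bias}, the error of $\hat S_{q,M}$ is at most $c\,\E\{1-p_{\omega'}(X_0)\}+o(1)$. Letting $\omega'\uparrow\omega$ completes the proof.
\end{proof}

\section{Appendix to Section~\ref{sec:num}}\label{app:num}

Here $V_t=1/2$ for $t<\tau$, so $\sigma_t^2=0$ for $t<\tau-1$ and $\sigma^2_{\tau-1}=1/4$. Fix a window. Let $r'$ be the mean of $r$ at the start of the next window, with $r'=1/4$ for the last window. After the refill only one action is possible, so $r_t=r'$. Before it, with $j$ days left, \eqref{eq:rec} and induction on $j$ give $r'/r_t=1-(1-p)^j$. Averaging over $X$ and iterating over the windows gives the first formula in \eqref{eq:refill}.

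For the natural intervention, $4\E(\phi^{\nat})^2=\E(W^{\nat}_{\tau-1})^2$. A window multiplies the weight by $1$ if the refill occurs before the last day, by $1/p$ if it occurs on the last day, and by $0$ otherwise. Given $X$, the second moment of this factor is
\[
1-(1-p)^{g-1}+\frac{(1-p)^{g-1}}p=1+\frac{(1-p)^g}p .
\]
Independence of the windows gives the second formula.

\end{document}
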